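# Sharp sparsity conditions for robust inference in high-dimensional regression with errors independent of a sub-Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on one slope in a linear model with $n$ observations, $d$ covariates and a well-conditioned sub-Gaussian design. The errors are independent of the design, tight and nondegenerate. They need no moments, symmetry, density or common distribution. Let $s$ and $s_1$ be the sparsities of the slope vector and of the relevant column of the precision matrix, and let $L=\log(n+d)$. We construct a root-$n$ asymptotically normal estimator when $\min(s,s_1)L=o(\sqrt n)$ and $sL\le n^{1-c}$ for some $c>0$. For i.i.d. errors with a bounded $q$th moment, $0\le q\le2$, slope vectors of bounded norm, $d\ge n^\gamma$ with $\gamma>2$, and $\min(s,s_1)L=O(\sqrt n)$, we show that the minimax length of a confidence interval has order
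$$n^{-1/2}\left\{\frac{\log n}{\log(\log n+n/(sL))}\right\}^{1-q/2}.$$

**Keywords:** Characteristic function; Confidence interval; Heavy tails; Huber loss; Minimax rate

## 1. Introduction

Penalized estimators are too biased to be used directly for confidence intervals in high-dimensional regression. Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) showed how a one-step correction removes the bias of the lasso. Two quantities govern such corrections for a coefficient $\beta_j^*$: the sparsity $s$ of the slope vector, and the sparsity $s_1$ of the $j$th column of the precision matrix.

For heavy-tailed errors, corrections have been built from quantile scores (Zhao et al., 2014; Belloni et al., 2015) and from the Huber score (Loh, 2021). Our starting point is Han et al. (2022), who allow asymmetric errors with a finite mean and a bounded density. Their Theorem 2 gives asymptotic normality when $s^3s_1^3\log^3(d+1)=o(n^\alpha)$ for some $\alpha<1$. Their Theorem 5 treats non-identically distributed errors, provided that these are symmetric. Zhang et al. (2024) need no error moments, but require a smooth error distribution and both sparsities below $\sqrt n/\log d$. Voltarelli and Oliveira (2026) allow heavy-tailed designs, with more than two error moments and $s$ below the same threshold. Bellec et al. (2022) dispense with sparsity for Gaussian designs with known covariance and $d=O(n)$.

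More is known for light-tailed errors. Cai and Guo (2017) identified the barrier $\sqrt n/\log d$. For Gaussian designs, only one of $s$ and $s_1$ has to lie below it (Javanmard and Montanari, 2018; Bellec and Zhang, 2022; Bradic et al., 2022). Bradic et al. (2019) and Liu et al. (2023) obtain results of this kind for non-Gaussian designs, under sparse models for conditional means. These methods use scores that are linear in the response. A robust score is nonlinear, and under a general design it creates further bias terms, beginning at order $s\log d/n$. These terms remain even if the precision matrix is known.

In this article, we determine how much sparsity is needed when the errors are independent of a well-conditioned sub-Gaussian design. Write $L=\log(n+d)$.

1. For tight, nondegenerate errors, we obtain root-$n$ asymptotic normality when $\min(s,s_1)L=o(\sqrt n)$ and $sL\le n^{1-c}$. The errors may be asymmetric, heterogeneous, dependent and without moments. The conditional mean of one covariate given the others need not be linear. The assumptions of both normality theorems of Han et al. (2022) imply ours.
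2. For i.i.d. errors, slope vectors of bounded norm and $d\ge n^\gamma$ with $\gamma>2$, we find the minimax rate whenever $\min(s,s_1)L=O(\sqrt n)$, including for dense slope vectors. If only a moment of order $q<2$ is bounded, root-$n$ intervals exist if and only if $\min(s,s_1)L=O(\sqrt n)$ and $sL\le n^{1-c}$ for some $c>0$. The second restriction disappears at $q=2$.

Several ingredients come from earlier work. Cancelling independent noise through a ratio of characteristic functions is classical in measurement error models (Kotlarski, 1967; Schennach, 2004). We differentiate such a ratio by the interpolation formula of Riesz (1914). The result is a higher-order orthogonal score in the spirit of Mackey et al. (2018) and Chetverikov et al. (2026). Calibrating both nuisance estimates follows Liu et al. (2023). We calibrate population moments instead of sample moments, using approachability with an exponential potential (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006). Our criterion for dense models is related to that of Gassiat et al. (2022). The lower bound combines the sparse mixtures of Cai and Guo (2017) with a hidden non-Gaussian direction, as in Diakonikolas et al. (2017).

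Section 2 gives the method and its limit theory for sparse models. Section 3 treats dense models and minimax rates, and Section 4 concludes. The proofs are in the Appendix.

## 2. Sparse linear model

### 2.1. Model and estimation method

We observe
$$Y_i=\mu^*+X_i^\top\beta^*+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the $X_i\in\mathbb R^d$ are i.i.d. with covariance matrix $\Sigma$ and are independent of the errors. Fix $j$, and put
$$\omega=\Sigma^{-1}e_j,\quad s=\max(1,\|\beta^*\|_0),\quad s_1=\|\omega\|_0,\quad s_0=\min(s,s_1).$$

The method uses a positive integer $K$, and the constants $M\ge2$ and $q\in[0,2]$ of Section 2.2. The choice $q=0$ imposes no moment condition. It also uses a sufficiently small constant $\kappa\le1/(50M)$ and sufficiently large constants $A_0,A_1,A_2$. These are chosen in that order and depend only on $M$.

Divide the sample into consecutive blocks $I_1,\dots,I_4$ of size $N=2m$, where $m=\lfloor n/8\rfloor$. Within block $\ell$, form $m$ disjoint pairs of observations. Let $(D_{\ell i},\widetilde Y_{\ell i})$ be the difference of the $i$th pair divided by $\sqrt2$, and let $\widehat\Sigma_\ell=m^{-1}\sum_iD_{\ell i}D_{\ell i}^\top$. Differencing removes the intercept. With $l_\tau$ the Huber loss, whose derivative is $\max(-\tau,\min(x,\tau))$, the initial estimator is
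$$\beta^{init}\in\operatorname*{argmin}_\beta\ \frac1m\sum_{i=1}^m l_{4M}(\widetilde Y_{1i}-D_{1i}^\top\beta)+A_0\sqrt{L/n}\,\|\beta\|_1 .$$

**The score.** For $w,b\in\mathbb R^d$, let
$$V_i=w^\top(X_i-EX_i),\qquad U_i=(\beta^*-b)^\top(X_i-EX_i),\qquad \Gamma(w,b)=E(V_iU_i).$$
Then
$$b_j+\Gamma(w,b)-\beta_j^*=-(w-\omega)^\top\Sigma(b-\beta^*). \tag{2}$$
We therefore need to estimate $\Gamma(w,b)$ without error moments, and to make the right side of (2) small.

Let $y_i=Y_i-X_i^\top b$ and $R(t)=E(V_ie^{\mathrm itU_i})/Ee^{\mathrm itU_i}$. Whatever the errors are,
$$E\big[\{V_i-R(t)\}e^{\mathrm ity_i}\mid\epsilon_1,\dots,\epsilon_n\big]=0,\qquad R'(0)=\mathrm i\,\Gamma(w,b).$$
On a block $I$ with covariate mean $\bar X$, we accordingly define
$$\widehat\phi(t)=\frac1N\sum_{i\in I}e^{\mathrm ity_i},\qquad \widehat R(t)=\frac{1}{N\widehat\phi(t)}\sum_{i\in I}w^\top(X_i-\bar X)e^{\mathrm ity_i}.$$
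A ratio with zero denominator is set to zero. For $k=1,\dots,2K$, let
$$\vartheta_k=\frac{(2k-1)\pi}{4K},\qquad t_k=\kappa\sin\vartheta_k,\qquad c_k=\frac{(-1)^{k+1}\sin^2(K\vartheta_k/2)}{4\kappa K^3\sin^4(\vartheta_k/2)}.$$
We estimate $\Gamma(w,b)$ by
$$\widehat\Gamma_I(w,b)=\sum_kc_k\operatorname{Im}\widehat R(t_k)=\frac1N\sum_{i\in I}w^\top X_i\,\widehat\psi_i,\qquad \widehat\psi_i=\sum_kc_k\operatorname{Im}\frac{e^{\mathrm it_ky_i}}{\widehat\phi(t_k)}. \tag{3}$$
The two expressions agree because $\sum_i\widehat\psi_i=0$.

**Calibration.** Given vectors $a,u_0$ and numbers $r,\lambda>0$, the following rule returns an approximate solution $\mathrm{Cal}(a,u_0,r,\lambda)$ of $\Sigma(u-u_0)=a$. Its first step is a Dantzig selector (Candès and Tao, 2007).

(i) Let $\check u$ minimize $\|u\|_1$ subject to $\|u-u_0\|_2\le r$ and $\|a-\widehat\Sigma_2(u-u_0)\|_\infty\le2\lambda$. If the program is infeasible, let $\check u=u_0$.

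(ii) If $\|a-\widehat\Sigma_3(\check u-u_0)\|_\infty\le7\lambda$, return $\check u$.

(iii) Otherwise put $\eta=L/(m\lambda)$ and $S_0=0$. For $i=1,\dots,m$, compute
$$h_i=\sinh(\eta S_{i-1}),\qquad x_i=M^2r\,h_i/\|h_i\|_2,\qquad S_i=S_{i-1}+a-D_{3i}D_{3i}^\top x_i,$$
where $\sinh$ acts coordinatewise and $0/0=0$. Return $u_0+m^{-1}\sum_ix_i$.

**The estimator.** Let $\lambda_n=A_2\sqrt{L/n}$, $r_n=A_1n^{-1/K}$ and $\widehat g=(\widehat\Gamma_{I_2}(e_l,\beta^{init}))_{l\le d}$. Define
$$\widehat w=\mathrm{Cal}(e_j,0,M,\lambda_n),\qquad \widehat b=\mathrm{Cal}(\widehat g,\beta^{init},r_n,K^{1-q/2}\lambda_n),$$
$$\widehat\beta_j=\widehat b_j+\widehat\Gamma_{I_4}(\widehat w,\widehat b),\qquad \widehat\sigma_j^2=\widehat w^\top\widehat\Sigma_4\widehat w\cdot\frac1N\sum_{i\in I_4}\widehat\psi_i^2, \tag{4}$$
where $\widehat\psi_i$ is computed on $I_4$ at $b=\widehat b$.

### 2.2. Theoretical results

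The dimension, the parameters, the distributions and $K$ may vary with $n$, while $M$ and $q$ are fixed. We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms, and we set $0^0=1$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. The conditions are as follows.

**(C1)** The eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $\|a^\top(X_1-EX_1)\|_{\psi_2}\le M\|a\|_2$ for all $a$.

**(C2)** The vector $(\epsilon_i)_{i\le n}$ is independent of $(X_i)_{i\le n}$. With probability tending to one, every block $I$ satisfies
$$\frac1N\sum_{i\in I}1\{|\epsilon_i|>M\}\le\frac1{50},\qquad \frac1N\sum_{i\in I}\min(|\epsilon_i|,\log n)^q\le M.$$

**(C3)** $K=o(\log n)$ and $sL\le n^{1-2/K}$.

**(C4)** $s_0L=O(\sqrt n)$.

**(C5)** With probability tending to one,
$$\frac1{N^2}\sum_{i,i'\in I_4}(\epsilon_i-\epsilon_{i'})^2\,1\{|\epsilon_i|\le M,\ |\epsilon_{i'}|\le M\}\ge\frac1M.$$

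Conditions (C2) and (C5) express tightness and nondegeneracy. By Hoeffding's inequality, the bounds in (C2) hold for independent errors with $P(|\epsilon_i|>M)\le1/100$ and $E|\epsilon_i|^q\le M/2$. If such errors have uniformly bounded densities, (C5) holds for large $M$. With $q=0$ and $M$ large, both conditions hold for any fixed stationary ergodic sequence that is independent of the design and has a nondegenerate marginal law.

Condition (C3) holds with a fixed $K\ge2/c$ if $sL\le n^{1-c}$. Whenever $sL=o(n)$, it holds with
$$K=\big\lceil2\log n/\log\{n/(sL)\}\big\rceil. \tag{5}$$
The method does not need to know which of $s$ and $s_1$ is smaller.

We first describe the preliminary estimators.

**Theorem 1.** *Under (C1)–(C4), with probability tending to one,*
$$\|\beta^{init}-\beta^*\|_2\le C\sqrt{sL/n},\qquad \|\widehat b-\beta^*\|_2\le Cn^{-1/K},$$
$$\|\widehat w\|_2\le M^3,\qquad \|\Sigma\widehat w-e_j\|_\infty\le C\sqrt{L/n},$$
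*and*
$$|(\widehat w-\omega)^\top\Sigma(\widehat b-\beta^*)|\le CK^{1-q/2}s_0L/n. \tag{6}$$

Our main result gives the rate and the limit law of $\widehat\beta_j$.

**Theorem 2.** *Assume (C1)–(C4).*

*(a) $\widehat\beta_j-\beta_j^*=O_p(K^{1-q/2}n^{-1/2})$.*

*(b) If also (C5) holds and $K^{1-q/2}s_0L=o(\sqrt n)$, then*
$$\sqrt N(\widehat\beta_j-\beta_j^*)/\widehat\sigma_j\to N(0,1)$$
*in distribution, and $c\le\widehat\sigma_j\le CK^{1-q/2}$ with probability tending to one.*

For a set $G$ of fixed size, let $\widehat W$ have as columns the vectors $\widehat w$ computed for $j\in G$. Put $\widehat\Omega=\widehat W^\top\widehat\Sigma_4\widehat W\cdot N^{-1}\sum_{i\in I_4}\widehat\psi_i^2$.

**Corollary 1.** *Under the conditions of Theorem 2(b), for $0<\xi<1$, the coverage probability of $\widehat\beta_j\pm N^{-1/2}\widehat\sigma_j\Phi^{-1}(1-\xi/2)$ tends to $1-\xi$. If those conditions hold for every $j\in G$, then $N(\widehat\beta_G-\beta_G^*)^\top\widehat\Omega^{-1}(\widehat\beta_G-\beta_G^*)\to\chi^2(|G|)$ in distribution.*

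**Remark 1.** The assumptions of either Theorem 2 or Theorem 5 of Han et al. (2022) imply those of Theorem 2(b), with $q=1$ and $K=5$. Indeed, their errors have bounded first moments and bounded densities, and their sparsity conditions give $s_0L=o(\sqrt n)$ and $sL=O(\sqrt n\log n)$.

To compare the ranges, let $d$ be polynomial in $n$, $s=n^a$ and $s_1=n^{a_1}$. Apart from boundary cases, the root-$n$ results require the following.

| Result | Sparsity | Errors |
|---|---|---|
| Han et al. (2022), Theorem 2 | $a+a_1<1/3$ | i.i.d., finite mean, bounded density |
| Zhang et al. (2024) | $\max(a,a_1)<1/2$ | i.i.d., smooth distribution |
| Theorem 2 above | $\min(a,a_1)<1/2$ and $a<1$ | (C2) with $q=0$, and (C5) |

## 3. Dense linear model and minimax rates

### 3.1. Model and estimation method

We now replace (C3) by a condition that involves no sparsity.

**(D1)** $\|\beta^*\|_2\le M$.

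Take $K=\lceil2\log n/\log\log n\rceil$, $\beta^{init}=0$ and $r_n=M$. Let $\mathcal Q$ be the set of laws of centered pairs $(V,U)$ whose components have sub-Gaussian norm at most $2M^4$. Choose $\widehat Q\in\mathcal Q$ to minimize, up to $1/n$, the criterion
$$\sum_k|c_k|\,\big|\widehat R(t_k)E_Qe^{\mathrm it_kU}-E_Q(Ve^{\mathrm it_kU})\big|. \tag{7}$$
Set $\widehat\Gamma^{den}_I(w,b)=E_{\widehat Q}(VU)$. Define $\widehat\beta_j^{den}$ as in (4), using $\widehat\Gamma^{den}$ in place of $\widehat\Gamma$ both there and in $\widehat g$.

### 3.2. Theoretical results

**Theorem 3.** *Under (C1), (C2), (C4) and (D1),*
$$\widehat\beta_j^{den}-\beta_j^*=O_p\big\{n^{-1/2}(\log n/\log\log n)^{1-q/2}\big\}.$$

For the rest of this section, $s$ and $s_1$ denote upper bounds on the two sparsities. Let $\mathcal P$ be the class of models (1) that satisfy (C1), (D1), $\|\beta^*\|_0\le s$ and $\|\omega\|_0\le s_1$, and whose errors are i.i.d., independent of the design, and obey
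$$P(|\epsilon|>M)\le1/100,\qquad E|\epsilon|^q\le M/2.$$
The minimax half-length of a 95% confidence interval is
$$\ell_n=\inf\Big\{\ell:\ \inf_{P\in\mathcal P}P(|\widetilde\beta-\beta_j^*|\le\ell)\ge0.95\text{ for some estimator }\widetilde\beta\Big\}.$$
Put
$$K_*=\frac{\log n}{\log\{\log n+n/(sL)\}}.$$

**Theorem 4.** *Let $M$ exceed a sufficiently large absolute constant, let $d\ge n^\gamma$ for a fixed $\gamma>2$, and let $2\le s,s_1\le d$. For all large $n$,*
$$\ell_n\ge c\Big[K_*^{1-q/2}n^{-1/2}+\min\{\min(s,s_1)L/n,\ 1\}\Big].$$
*The first term remains a lower bound if $\Sigma$ is known to be the identity and the errors have a symmetric, smooth, bounded density.*

The second term is essentially the bound of Cai and Guo (2017). The first is the cost of heavy tails.

**Corollary 2.** *In the setting of Theorem 4, the following hold.*

*(a) If $\min(s,s_1)L=O(\sqrt n)$, then $\ell_n\asymp K_*^{1-q/2}n^{-1/2}$.*

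*(b) For $q<2$, $\ell_n=O(n^{-1/2})$ if and only if $\min(s,s_1)L=O(\sqrt n)$ and, for some $c>0$, $sL\le n^{1-c}$ for all large $n$.*

*(c) For $q=2$, $\ell_n=O(n^{-1/2})$ if and only if $\min(s,s_1)L=O(\sqrt n)$.*

## 4. Concluding remarks

When the errors are independent of a well-conditioned sub-Gaussian design and one of the two sparsities is $O(\sqrt n/L)$, heavy tails leave the root-$n$ rate intact up to $sL=n^{1-c}$. In the setting of Corollary 2, they cost an explicit logarithmic factor beyond that range. This factor stops growing in order once $sL$ reaches $n/\log n$.

The improvement concerns assumptions and rates. We do not claim a smaller asymptotic variance than Han et al. (2022) where their theorem applies, and we have not studied finite-sample performance. As in their theory, the tuning constants depend on bounds for the model. For dense models we prove a rate but no limit law. Errors whose scale depends on the covariates are not covered.

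## Appendix. Proofs

In A.1–A.3 we condition on an error vector that satisfies the inequalities in (C2), and in (C5) where needed. All bounds are uniform over such vectors, so the unconditional statements follow. Throughout, $n$ is large. Condition (C4) gives $L=O(\sqrt n)$ and $s_0\sqrt{L/n}\to0$.

We use the standard Hoeffding and Bernstein inequalities (Vershynin, 2018, Chapter 2). In moment form, for independent centered variables $\zeta_i$, fixed numbers $z_i$ and $2\le p\le N$, they give
$$\Big\|\sum_{i\le N}z_i\zeta_i\Big\|_{L^p}\le C\sqrt p\,\|z\|_2\max_i\|\zeta_i\|_{\psi_2},\qquad \Big\|\sum_{i\le N}\zeta_i\Big\|_{L^p}\le C\sqrt{pN}\max_i\|\zeta_i\|_{\psi_1}. \tag{A.1}$$

### A.1. Three lemmas

**Lemma 1.** *Every odd polynomial $P$ of degree at most $K$ satisfies $\sum_kc_kP(t_k)=P'(0)$. Moreover,*
$$\frac{\kappa}{2K}\le t_k\le\kappa,\qquad \sum_k|c_k|t_k\le5,\qquad \sum_k|c_k|t_k^a\le CK^{1-a}\quad(0\le a\le1).$$

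*Proof.* For an odd trigonometric polynomial $T$ of degree at most $2K$, the formula of Riesz (1914) reads
$$T'(0)=\frac1{4K}\sum_{k=1}^{2K}\frac{(-1)^{k+1}T(\vartheta_k)}{\sin^2(\vartheta_k/2)}.$$
The normalized Fejér kernel $F(\vartheta)=\sin^2(K\vartheta/2)/\{K^2\sin^2(\vartheta/2)\}$ is even, has degree $K-1$, and satisfies $0\le F\le F(0)=1$. Taking $T(\vartheta)=P(\kappa\sin\vartheta)F(\vartheta)$ proves the identity.

Next, $\sin\vartheta_k\ge\sin\{\pi/(4K)\}\ge1/(2K)$ and $\sin(\vartheta_k/2)\ge(2k-1)/(4K)$. Hence
$$|c_k|\le\frac{4K}{\kappa(2k-1)^2}\min\Big\{1,\frac{16}{(2k-1)^2}\Big\},\qquad t_k\le\frac{\kappa\pi(2k-1)}{4K}.$$
Summing gives the last bound, and also $\sum_k|c_k|t_k\le\pi\{4/3+16\sum_{k\ge3}(2k-1)^{-3}\}<5$. ∎

For a block $I$, define
$$\phi(t)=\frac1N\sum_{i\in I}e^{\mathrm it\epsilon_i},\qquad \psi(x)=\sum_kc_k\operatorname{Im}\frac{e^{\mathrm it_kx}}{\phi(t_k)}.$$
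By (C2),
$$|\phi(t)-1|\le\kappa M+2/50\le0.06\qquad(0\le t\le\kappa). \tag{A.2}$$

**Lemma 2.** *Assume (C1), (C2) and $K\le\log n$. Let $w,b$ be nonrandom, with $\|w\|_2\le M^3$ and $\|b-\beta^*\|_2\le\delta\le2M^3$. There is an event $\mathcal E$, not depending on $w$, of probability at least $1-2e^{-cn}$, such that the following hold for $2\le p\le N$.*

*(a) $N^{-1}\sum_i\psi(\epsilon_i)^2\le CK^{2-q}$ and $\sup|\psi|\le CK$. On $\mathcal E$, $|\widehat\psi_i-\psi(\epsilon_i)|\le C(|U_i|+\delta)$.*

*(b) $\big\|1_{\mathcal E}\sum_k|c_k|\,|\widehat R(t_k)-R(t_k)|\big\|_{L^p}\le CK^{1-q/2}\sqrt{p/n}$.*

*(c) $\big\|1_{\mathcal E}\{\widehat\Gamma_I(w,b)-\Gamma(w,b)-N^{-1}\sum_iV_i\psi(\epsilon_i)\}\big\|_{L^p}\le C\delta\{\sqrt{p/n}+(C\delta)^K\}$.*

*Proof.* A common shift of the $y_i$ changes neither $\widehat R$ nor $\widehat\psi_i$. We may therefore take $y_i=\epsilon_i+U_i$. Let $\mathcal E=\{N^{-1}\sum_i|U_i|\le C\delta\}$, which has the stated probability by (C1). On $\mathcal E$,
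$$|\widehat\phi(t)-\phi(t)|\le Ct\delta\le0.1\qquad(0\le t\le\kappa), \tag{A.3}$$
provided that $\kappa$ is small enough. Together with (A.2) and Lemma 1, this proves the last two claims of (a).

*Size of the score.* Put $z_i(t)=e^{\mathrm it\epsilon_i}/\phi(t)-1$. For $t\ge\kappa/(2\log n)$,
$$\min(t|x|,2)^2\le Ct^q\min(|x|,\log n)^q,$$
as one checks separately for $|x|\le\log n$ and $|x|>\log n$. Since $\phi(t)$ is the average of the $e^{\mathrm it\epsilon_i}$, (A.2) and (C2) give
$$\frac1N\sum_i|z_i(t_k)|^2\le\frac2N\sum_i|e^{\mathrm it_k\epsilon_i}-1|^2\le Ct_k^q. \tag{A.4}$$
As $\psi(\epsilon_i)=\sum_kc_k\operatorname{Im}z_i(t_k)$, Minkowski's inequality and Lemma 1 complete the proof of (a).

*Bias.* By (C1), there is $c_0=c_0(M)$ such that $|Ee^{\mathrm izU_i}-1|\le1/2$ and $E|V_ie^{\mathrm izU_i}|\le C$ for complex $|z|\le c_0/\delta$. Thus $R$ is holomorphic and bounded on this disc, and $R(0)=0$. Take $\kappa\le c_0/(4M^3)$, so that $\kappa\le c_0/(2\delta)$.

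For $0\le t\le\kappa$, Cauchy's estimates give $|R(t)|\le C\delta t$. They also bound the Taylor remainder of $R$ after degree $K$ by $C\delta t(C\delta)^K$. On the real axis $\operatorname{Im}R$ is odd, with derivative $\Gamma(w,b)$ at zero. Lemma 1 therefore yields
$$\Big|\sum_kc_k\operatorname{Im}R(t_k)-\Gamma(w,b)\Big|\le C\delta(C\delta)^K. \tag{A.5}$$

*Linearization.* Fix $t\in[0,\kappa]$, and let
$$\zeta_i=V_i(e^{\mathrm itU_i}-1)-R(t)e^{\mathrm itU_i},\qquad B_0=\frac1N\sum_ie^{\mathrm it\epsilon_i}V_i,\qquad B_1=\frac1N\sum_ie^{\mathrm it\epsilon_i}\zeta_i.$$
The definition of $R$ gives $E\zeta_i=0$. Also $|\zeta_i|\le t|V_iU_i|+C\delta t$, so $\|\zeta_i\|_{\psi_1}\le C\delta t$. On $\mathcal E$ we have $\widehat R-R=(B_0+B_1)/\widehat\phi-N^{-1}\sum_iV_i$. Equivalently,
$$\widehat R(t)-R(t)=\frac1N\sum_iV_iz_i(t)+\varrho(t),\qquad \varrho=\frac{B_1}{\widehat\phi}+B_0\Big(\frac1{\widehat\phi}-\frac1\phi\Big).$$
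By (A.1)–(A.3), $\|1_{\mathcal E}\varrho(t)\|_{L^p}\le C\delta t\sqrt{p/n}$. At $t=t_k$, the linear term has $L^p$ norm at most $Ct_k^{q/2}\sqrt{p/n}$, by (A.1) and (A.4). Summing with weights $|c_k|$ proves (b). Taking imaginary parts, summing with weights $c_k$ and using (A.5) proves (c). ∎

**Lemma 3.** *Assume (C1), $L=o(n)$ and $\lambda\ge C_1r\sqrt{L/n}$, where $C_1=C_1(M)$ is large. Let $u_0,u^*$ be independent of the covariates in blocks 2 and 3, and let $a$ depend only on blocks 1 and 2. Suppose that, with probability tending to one,*
$$\|u^*-u_0\|_2\le r,\qquad \|a-\Sigma(u^*-u_0)\|_\infty\le\lambda. \tag{A.6}$$
*Then $\widehat u=\mathrm{Cal}(a,u_0,r,\lambda)$ satisfies, with probability tending to one,*
$$\|\widehat u-u_0\|_2\le M^2r,\qquad \|\Sigma(\widehat u-u^*)\|_\infty\le C\lambda.$$
*If $\|u^*\|_0\le k$ and $k\sqrt{L/n}\to0$, then also $\|\widehat u-u^*\|_1\le Ck\lambda$ with probability tending to one.*

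*Proof.* The Euclidean bound holds by construction. By Bernstein's inequality and a union bound, with probability tending to one,
$$\|(\widehat\Sigma_2-\Sigma)(u^*-u_0)\|_\infty\le\lambda,\qquad \|(\widehat\Sigma_3-\Sigma)(\check u-u_0)\|_\infty\le\lambda,$$
and the largest absolute entry $\varepsilon$ of $\widehat\Sigma_2-\Sigma$ is at most $C\sqrt{L/n}$. On this event and (A.6), acceptance in step (ii) implies $\|\Sigma(\check u-u^*)\|_\infty\le9\lambda$.

*The recursion.* We analyze step (iii) whether or not it is invoked. Condition on everything except the covariates in block 3, and assume (A.6). Let $\Psi_i=\sum_l\cosh(\eta S_{i,l})$. By (A.6) and the eigenvalue bounds,
$$h_i^\top(a-\Sigma x_i)\le\lambda\|h_i\|_1+Mr\|h_i\|_2-Mr\|h_i\|_2\le\lambda\Psi_{i-1}.$$
Given the past, each coordinate of $S_i-S_{i-1}$ has sub-exponential norm at most $C(r+\lambda)$. Moreover, $\eta(r+\lambda)\le C\sqrt{L/n}\to0$. The inequality
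$$\cosh(y+z)\le\cosh y+z\sinh y+\tfrac12z^2e^{|z|}\cosh y$$
now gives
$$E(\Psi_i\mid\text{past})\le\{1+\eta\lambda+C\eta^2(r+\lambda)^2\}\Psi_{i-1}\le(1+CL/m)\Psi_{i-1}.$$
Hence $E\Psi_m\le de^{CL}$. By Markov's inequality, $\eta\|S_m\|_\infty\le CL$ with probability tending to one; that is, $\|S_m/m\|_\infty\le C\lambda$.

The vectors $(D_{3i}D_{3i}^\top-\Sigma)x_i$ are martingale differences whose coordinates have conditional sub-exponential norm at most $Cr$. By the martingale Bernstein inequality, their average has sup norm at most $Cr\sqrt{L/n}$ with probability tending to one. Thus $\|a-\Sigma\,m^{-1}\sum_ix_i\|_\infty\le C\lambda$. With (A.6), this proves the sup-norm claim.

*The sparse case.* On the events above, $u^*$ is feasible in step (i). So $h=\check u-u^*$ satisfies $\|h\|_1\le2\sqrt k\|h\|_2$ and $\|\Sigma h\|_\infty\le4\lambda+\varepsilon\|h\|_1$. Consequently,
$$\|h\|_1^2\le4kM\,h^\top\Sigma h\le4kM\|h\|_1(4\lambda+\varepsilon\|h\|_1).$$
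Since $k\varepsilon\to0$, we get $\|h\|_1\le32Mk\lambda$ and then $\|\Sigma h\|_\infty\le5\lambda$. The statistic in step (ii) is at most $\lambda+5\lambda+\lambda$, so $\widehat u=\check u$. ∎

### A.2. Proofs for Section 2

**Proof of Theorem 1.** *Initial estimator.* Write $D_i=D_{1i}$, $\widetilde\epsilon_i=\widetilde Y_{1i}-D_i^\top\beta^*$, $\lambda_0=A_0\sqrt{L/n}$ and $h=\beta^{init}-\beta^*$. The $D_i$ are centered, the $\widetilde\epsilon_i$ are fixed, and $l'_{4M}$ is bounded. Hence $\|m^{-1}\sum_iD_il'_{4M}(\widetilde\epsilon_i)\|_\infty\le\lambda_0/2$ with probability tending to one. With $S$ the support of $\beta^*$, the optimality conditions then give
$$0\le B:=\frac1m\sum_i\{l'_{4M}(\widetilde\epsilon_i)-l'_{4M}(\widetilde\epsilon_i-D_i^\top h)\}D_i^\top h\le\frac{\lambda_0}2\big(3\|h_S\|_1-\|h_{S^c}\|_1\big).$$
If $h\ne0$, it follows that $u=h/\|h\|_2$ satisfies $\|u\|_1\le4\sqrt s$.

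The set $\mathcal G=\{i:|\widetilde\epsilon_i|\le2M\}$ has at least $24m/25$ elements. Every summand of $B$ is nonnegative, and for $i\in\mathcal G$ it is at least $|D_i^\top h|\min(|D_i^\top h|,1)$. Therefore
$$B\ge\|h\|_2\min(\|h\|_2,1)\cdot\frac1m\sum_{i\in\mathcal G}\min(|D_i^\top u|,1)^2.$$
For each fixed unit vector $u$, the last average has mean at least $c$, by the Paley–Zygmund inequality. The function $\min(|x|,1)^2$ is Lipschitz and vanishes at zero. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the expected maximal deviation of the average over $\|u\|_1\le4\sqrt s$ is at most $C\sqrt{sL/n}$. This tends to zero by (C3).

Thus $\min(\|h\|_2,1)\le C\sqrt s\lambda_0$ with probability tending to one, which proves the first bound. By (C3), it implies $\|h\|_2\le r_n$ for large $A_1$.

*Calibrated estimators.* If $\delta=O(n^{-1/K})$, then $K=o(\log n)$ gives
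$$\delta\to0,\qquad (C\delta)^K\le n^{-1+o(1)}\le n^{-1/2}. \tag{A.7}$$
Condition on block 1, and take $b=\beta^{init}$ and $\delta=r_n$. Lemma 2(a), (c) and (A.1) give
$$\|1_{\mathcal E}\{\widehat\Gamma_{I_2}(w,b)-\Gamma(w,b)\}\|_{L^p}\le CK^{1-q/2}\sqrt{p/n}. \tag{A.8}$$
Apply Markov's inequality with $p=2L$ and a union bound over $w=e_1,\dots,e_d$. For large $A_2$, with probability tending to one,
$$\|\widehat g-\Sigma(\beta^*-\beta^{init})\|_\infty\le K^{1-q/2}\lambda_n.$$

Lemma 3 now applies to $\widehat b$ with $u^*=\beta^*$, and to $\widehat w$ with $u^*=\omega$. This proves all the bounds before (6). If $s_0=s$, bound the left side of (6) by $\|\widehat b-\beta^*\|_1\|\Sigma(\widehat w-\omega)\|_\infty$. Otherwise, bound it by $\|\widehat w-\omega\|_1\|\Sigma(\widehat b-\beta^*)\|_\infty$. In both cases Lemma 3 gives $Cs_0K^{1-q/2}\lambda_n^2$. ∎

**Proof of Theorem 2.** Condition on blocks 1–3, on the event of Theorem 1. Apply Lemma 2 to $I_4$ with $(w,b)=(\widehat w,\widehat b)$ and $\delta=Cn^{-1/K}$. By (2), (6) and (A.7),
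$$\widehat\beta_j-\beta_j^*=\frac1N\sum_{i\in I_4}V_i\psi(\epsilon_i)+o_p(n^{-1/2})+O(K^{1-q/2}s_0L/n). \tag{A.9}$$
The summands are independent and centered. Their average has variance $\sigma^2/N$, where
$$\sigma^2=\widehat w^\top\Sigma\widehat w\cdot\frac1N\sum_i\psi(\epsilon_i)^2\le CK^{2-q}.$$
Chebyshev's inequality and (C4) prove (a).

For (b), we first bound $\sigma$ from below. We have $\widehat w^\top\Sigma\widehat w\ge(\Sigma\widehat w)_j^2/\Sigma_{jj}\ge1/(2M)$. Since $\sum_kc_kt_k=1$, Lemma 1 and (A.2) show that, for $|x|\le M$,
$$|\psi'(x)-1|\le\sum_k|c_k|t_k\Big|\frac{e^{\mathrm it_kx}}{\phi(t_k)}-1\Big|\le5\cdot\frac{0.02+0.06}{0.94}<\frac12.$$
Also $\sum_i\psi(\epsilon_i)=0$. Hence (C5) gives
$$\frac1N\sum_i\psi(\epsilon_i)^2=\frac1{2N^2}\sum_{i,i'}\{\psi(\epsilon_i)-\psi(\epsilon_{i'})\}^2\ge\frac1{8M}.$$

Because $\sup|\psi|\le CK$, the Lyapunov ratio of the sum in (A.9) is $O(K/\sqrt n)=o(1)$. The two remainders are $o_p(n^{-1/2})$, so $\sqrt N(\widehat\beta_j-\beta_j^*)/\sigma\to N(0,1)$.

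Finally, Lemma 2(a) gives $N^{-1}\sum_i\{\widehat\psi_i-\psi(\epsilon_i)\}^2=O_p(\delta^2)=o_p(1)$, and $\widehat w^\top(\widehat\Sigma_4-\Sigma)\widehat w=O_p(n^{-1/2})$. Both factors of $\sigma^2$ are bounded below, so $\widehat\sigma_j/\sigma\to1$ in probability. ∎

**Proof of Corollary 1.** The first claim follows from Theorem 2(b). For the second, (A.9) holds for all $j\in G$ with the same $\psi$, because $\widehat b$ does not depend on $j$. By Theorem 1, the rows of $\Sigma\widehat W$ indexed by $G$ converge in probability to the identity matrix. Hence, with probability tending to one,
$$x^\top\widehat W^\top\Sigma\widehat Wx\ge\|\Sigma\widehat Wx\|_2^2/M\ge\|x\|_2^2/(2M)\quad\text{for all }x.$$
The multivariate Lyapunov theorem, applied conditionally, and the same variance estimate give the result. ∎

### A.3. Proof of Theorem 3

Take $w,b$ as in Lemma 2. The true law of $(V,U)$ belongs to $\mathcal Q$, and its criterion (7) is at most
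$$\Delta=\sum_k|c_k|\,|\widehat R(t_k)-R(t_k)|.$$
Hold the data fixed. Let $(V,U)$ have the true law, let $(V',U')\sim\widehat Q$ be independent of it, and set
$$H(t)=E\{(V-V')e^{\mathrm it(U+U')}\}=Ee^{\mathrm itU}\,\{R(t)Ee^{\mathrm itU'}-E(V'e^{\mathrm itU'})\}.$$
The choice of $\widehat Q$ gives $\sum_k|c_k|\,|H(t_k)|\le2\Delta+1/n$.

The function $\operatorname{Im}H$ is odd. Since all four variables are centered, its derivative at zero is $\Gamma-\widehat\Gamma^{den}$. Its Taylor remainder after degree $K$ is at most
$$\frac{t^{K+1}E\{|V-V'|\,|U+U'|^{K+1}\}}{(K+1)!}\le Ct\,(C/\sqrt K)^K=t\,n^{-1+o(1)}\qquad(0\le t\le\kappa).$$
Lemma 1 therefore gives $|\widehat\Gamma^{den}-\Gamma|\le2\Delta+n^{-1/2}$. By Lemma 2(b), the bound (A.8) holds for $\widehat\Gamma^{den}$ on every block.

The calibration part of the proof of Theorem 1 now applies with $\beta^{init}=0$ and $r_n=M$. It yields (6), $\|\widehat w\|_2\le M^3$ and $\|\widehat b-\beta^*\|_2\le2M^3$. Apply (A.8) on $I_4$ with $p=2$, and combine it with (2), (6) and (C4). ∎

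### A.4. Proofs of Theorem 4 and Corollary 2

Take $j=1$ and $\mu^*=0$, and write $X=(v,Z^\top)^\top$. Let $Q$ be a law under which $Z\sim N(0,I_{d-1})$ is independent of $(v,Y)$. For a unit vector $u$, put $W=u^\top Z$. Let $P_u$ have likelihood ratio $\Lambda(v,W,Y)$ with respect to $Q$, where the function $\Lambda$ does not depend on $u$. Define
$$\Lambda_0=E_Q(\Lambda\mid v,Y),\qquad \chi_0=E_Q(\Lambda_0-1)^2,\qquad \chi_1=E_Q(\Lambda-1)^2,\qquad c_\gamma=\tfrac12(1-2/\gamma).$$

**Lemma 4.** *Let $k\le n$, and let $u$ be uniform over the vectors with $k$ entries equal to $k^{-1/2}$ and all others zero. If $\chi_0\le1/(10n)$ and $\chi_1\le c_\gamma kL/n$, then the total variation distance between $Q^n$ and $E_uP_u^n$ is at most $1/4$ for large $n$.*

*Proof.* Let $u'$ be an independent copy of $u$, and let $\nu=k\,u^\top u'$ be the size of the overlap of their supports. Expand $\Lambda=\sum_{l\ge0}\Lambda_l$ in Hermite polynomials of $W$. Then
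$$E_Q\Big(\frac{dP_u}{dQ}\frac{dP_{u'}}{dQ}\Big)=\sum_l(u^\top u')^lE_Q\Lambda_l^2\le1+\chi_0+\chi_1\nu/k.$$
The moment generating function of the hypergeometric variable $\nu$ is at most that of the corresponding binomial variable (Hoeffding, 1963). Hence
$$1+\chi^2(E_uP_u^n,Q^n)\le e^{1/10}Ee^{c_\gamma L\nu}\le\exp\Big\{\frac1{10}+\frac{k^2(n+d)^{c_\gamma}}{d-1}\Big\}=e^{1/10}+o(1).$$
The total variation distance is at most half the square root of the $\chi^2$ divergence, which gives the claim. ∎

Suppose that $Q$ and all the $P_u$ belong to $\mathcal P$, with $\beta_1^*=0$ under $Q$ and $\beta_1^*=\theta$ under $P_u$. Then Lemma 4 implies $\ell_n\ge|\theta|/2$. Indeed, a shorter interval would give a test between $Q^n$ and $E_uP_u^n$ with both error probabilities at most $0.05$.

**Proof of Theorem 4.**

*Step 1: the second term.* We follow Cai and Guo (2017). Let $k=\min(s,s_1,n)-1$ and $\rho^2=(c_\gamma/4)\min(kL/n,1)$. Under $Q$, let $v$ and $Y$ be independent standard normal variables. Under $P_u$, let $(v,W,Y)$ be Gaussian with unit variances,
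$$\operatorname{cov}(v,W)=\operatorname{cov}(Y,W)=\rho,\qquad \operatorname{cov}(v,Y)=0.$$
Then $\chi_0=0$ and $\chi_1=(1-2\rho^2)^{-1}-1\le4\rho^2$. Under $P_u$,
$$\beta^*=\frac{(-\rho^2,\ \rho u^\top)^\top}{1-\rho^2},\qquad \omega=\frac{(1,\ -\rho u^\top)^\top}{1-\rho^2}.$$
These laws belong to $\mathcal P$, so $\ell_n\ge\rho^2/2$.

For the first term, two Gaussian models with $\Sigma=I$ whose first slopes differ by $cn^{-1/2}$ show that $\ell_n\ge cn^{-1/2}$. We may therefore assume $K_*\ge6000$.

*Step 2: parameters.* For small constants $\eta_1,\eta_2>0$, put
$$J=\lfloor K_*/30\rfloor,\qquad T=J/200,\qquad k=\min(s,n)-1,$$
$$\rho^2=\eta_1\min(kL/n,\ 1/\log n),\qquad \theta=\eta_2T^{1-q/2}n^{-1/2}.$$
Let $H_n=\log n/K_*$, so that $H_n\ge\log\log n$. We have $1\le T\le\log n$ and $\rho^{-2}\le2e^{H_n}/\eta_1$. For large $n$, it follows that $\log(1/\rho)\le H_n$ and $\log(9T)\le2H_n$. Hence
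$$\rho\ge n^{-1/6000},\qquad (9T/\rho)^J\le e^{3JH_n}\le n^{1/10}. \tag{A.10}$$

*Step 3: the error density.* Let $\operatorname{sinc}x=\int_0^1\cos(xt)\,dt$. Let $f_0$ be the density proportional to $\operatorname{sinc}^4(x-\pi/4)+\operatorname{sinc}^4(x+\pi/4)$. Since $\sin^4+\cos^4\ge1/2$, we have $f_0(x)\asymp(1+|x|)^{-4}$. Integration by parts bounds every derivative of $\operatorname{sinc}$ by $\min(1,2/|x|)$. By Leibniz's rule, $|f_0^{(l)}|\le C4^lf_0$ for all $l$.

With $\alpha=T^{-q}/1000$, define
$$f(y)=\frac{1-\alpha}{1+\alpha}\sum_{z\in\mathbb Z}\alpha^{|z|}f_0(y-zT),\qquad \bar f=f*N(0,\rho^2).$$
Both densities are symmetric, smooth and bounded. Their $q$th moments are at most $C(1+\alpha T^q)\le C$, and the components with $z\ne0$ have total mass at most $1/500$. So both are admissible in $\mathcal P$ when $M$ is large.

The bound $|f^{(l)}|\le C4^lf$ is inherited from $f_0$. It shows that the Taylor series of $f$ converges to $f$ everywhere, and it gives the first of the following inequalities. The second follows from the definition of $f$.
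$$|f^{(l)}(y+x)|\le C4^le^{4|x|}f(y),\qquad f(y\pm T)\le f(y)/\alpha. \tag{A.11}$$
In particular, $|\bar f-f|+|\bar f'-f'|\le C\rho^2f$, and so $\bar f\ge f/2$. For $\nabla f(y)=\{f(y+T)-f(y-T)\}/(2T)$, we also get
$$\int(\nabla f)^2/f\le1/(\alpha T^2)=1000\,T^{q-2}. \tag{A.12}$$

*Step 4: the design.* Let $g$ vanish outside $[-1,1]$. On $[-1,1]$, let it be the polynomial of degree at most $J$ whose moments of order $0\le l\le J$ are
$$\int x^lg(x)\,dx=\begin{cases}\theta T^{l-1}\rho^{-l},& l\ge3\text{ odd},\\ 0,&\text{otherwise}.\end{cases}$$
By the three-term recurrence, the absolute coefficients of the $l$th Legendre polynomial sum to at most $3^l$. Expanding $g$ in these polynomials and using (A.10) gives
$$\|g\|_\infty\le\sum_{l\le J}(l+\tfrac12)3^l\,\theta(T/\rho)^J\le\theta(9T/\rho)^J\le n^{-1/3}. \tag{A.13}$$

Under $Q$, let $v$ be a random sign, let $Y\sim\bar f$, and let $v,Z,Y$ be independent. This is model (1) with $\beta^*=0$.

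Under $P_u$, let $(v,W)$ have density $\{\varphi(x)+vg(x)\}/2$ on $\{-1,1\}\times\mathbb R$, where $\varphi$ is the standard normal density. This is nonnegative by (A.13). Keep the component of $Z$ orthogonal to $u$ independent and standard normal, and set
$$Y=\theta v+\rho W+\epsilon,\qquad \epsilon\sim f\text{ independent of }X.$$
Then $v$ is a random sign, $Z$ is standard normal, and $E(vW)=\int xg(x)\,dx=0$. Thus $\Sigma=I$, (C1) holds, and $\beta^*=(\theta,\rho u^\top)^\top$. All these laws belong to $\mathcal P$.

*Step 5: the bound on $\chi_0$.* Let $B(y)=\int g(x)f(y-\rho x)\,dx$. We have the expansions
$$B=\sum_l\frac{(-\rho)^lf^{(l)}}{l!}\int x^lg(x)\,dx,\qquad \theta(f'-\nabla f)=-\theta\sum_{l\ge3\text{ odd}}\frac{T^{l-1}f^{(l)}}{l!}.$$
By the choice of $g$, they agree through order $J$. Using (A.13), $l!\ge(l/e)^l$ and $J=200T$, we obtain
$$|B-\theta(f'-\nabla f)|\le Cf\Big\{\|g\|_\infty\frac{(4\rho)^J}{J!}+\theta\sum_{l>J}\frac{(4T)^l}{l!}\Big\}\le C\theta2^{-J}f,$$
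because $36e/200<1/2$.

Under $P_u$, the density of $Y$ given $v$ is $\bar f(y-\theta v)+vB(y-\theta v)$. By (A.11),
$$\bar f(y-\theta v)=\bar f(y)-\theta vf'(y)+O(\theta\rho^2+\theta^2)f(y),$$
$$B(y-\theta v)=B(y)+O(\theta\|g\|_\infty)f(y).$$
Each of $\rho^2$, $\theta$, $\|g\|_\infty$ and $2^{-J}$ is $O(1/T)$. The terms in $f'$ cancel, which leaves
$$\bar f(y)\{\Lambda_0(v,y)-1\}=-v\theta\nabla f(y)+O(\theta/T)f(y).$$
By (A.12), $\chi_0\le C\theta^2T^{q-2}=C\eta_2^2/n$. This is at most $1/(10n)$ for small $\eta_2$.

*Step 6: the bound on $\chi_1$.* The full likelihood ratio is
$$\Lambda(v,x,y)=\Big\{1+\frac{vg(x)}{\varphi(x)}\Big\}\frac{f(y-\theta v-\rho x)}{\bar f(y)}.$$
By (A.11),
$$|\Lambda-1|\le C(\|g\|_\infty+\theta+\rho|x|+\rho^2)e^{4|x|}.$$
By (A.10) and (A.13), $\|g\|_\infty$ and $\theta$ are at most $\rho$. Hence $\chi_1\le C\rho^2\le c_\gamma kL/n$ for small $\eta_1$.

Lemma 4 now gives $\ell_n\ge\theta/2\ge cK_*^{1-q/2}n^{-1/2}$. Together with Step 1, this proves the theorem. ∎

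**Proof of Corollary 2.** The proofs of Theorems 2(a) and 3 apply along every sequence of laws in $\mathcal P$. Their constants depend only on $M$ and on the bound in (C4), so the rates are uniform over $\mathcal P$.

If $sL\le n/\log n$, use Theorem 2(a) with $K$ from (5), for which $K\asymp K_*$. Otherwise use Theorem 3, and note that $K_*\asymp\log n/\log\log n$. Theorem 4 supplies the matching lower bound, which proves (a).

Finally, $K_*=O(1)$ if and only if $sL\le n^{1-c}$ eventually for some $c>0$. Parts (b) and (c) therefore follow from (a) and Theorem 4. ∎

## References

Bellec, P.C., Shen, Y., Zhang, C.-H., 2022. Asymptotic normality of robust M-estimators with convex penalty. Electron. J. Stat. 16. arXiv:2107.03826.

Bellec, P.C., Zhang, C.-H., 2022. De-biasing the lasso with degrees-of-freedom adjustment. Bernoulli 28, 713–743.

Belloni, A., Chernozhukov, V., Kato, K., 2015. Uniform post-selection inference for least absolute deviation regression and other Z-estimation problems. Biometrika 102, 77–94.

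Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6, 1–8.

Bradic, J., Chernozhukov, V., Newey, W., Zhu, Y., 2019. Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bradic, J., Fan, J., Zhu, Y., 2022. Testability of high-dimensional linear models with nonsparse structures. Ann. Statist. 50, 615–639.

Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. Ann. Statist. 45, 615–646.

Candès, E., Tao, T., 2007. The Dantzig selector: Statistical estimation when p is much larger than n. Ann. Statist. 35, 2313–2351.

Cesa-Bianchi, N., Lugosi, G., 2006. Prediction, Learning, and Games. Cambridge University Press.

Chetverikov, D., Sørensen, J.R.-V., Tsyvinski, A., 2026. Triple/double-debiased lasso. arXiv:2603.20134.

Diakonikolas, I., Kane, D.M., Stewart, A., 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In: Proc. 58th IEEE FOCS.

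Gassiat, E., Le Corff, S., Lehéricy, L., 2022. Deconvolution with unknown noise distribution is possible for multivariate signals. Ann. Statist. 50, 303–323.

Han, D., Huang, J., Lin, Y., Shen, G., 2022. Robust post-selection inference of high-dimensional mean regression with heavy-tailed asymmetric or heteroskedastic errors. J. Econometrics 230, 416–431.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30.

Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. J. Mach. Learn. Res. 15, 2869–2909.

Javanmard, A., Montanari, A., 2018. Debiasing the lasso: Optimal sample size for Gaussian designs. Ann. Statist. 46, 2593–2622.

Kotlarski, I., 1967. On characterizing the gamma and the normal distribution. Pacific J. Math. 20, 69–76.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

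Liu, L., Wang, X., Wang, Y., 2023. Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Loh, P.-L., 2021. Scale calibration for high-dimensional robust regression. Electron. J. Stat. 15.

Mackey, L., Syrgkanis, V., Zadik, I., 2018. Orthogonal machine learning: Power and limitations. In: Proc. 35th ICML. arXiv:1711.00342.

Riesz, M., 1914. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. Jahresber. Dtsch. Math.-Ver. 23, 354–368.

Schennach, S.M., 2004. Estimation of nonlinear models with measurement error. Econometrica 72, 33–75.

van de Geer, S., Bühlmann, P., Ritov, Y., Dezeure, R., 2014. On asymptotically optimal confidence regions and tests for high-dimensional models. Ann. Statist. 42, 1166–1202.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Voltarelli, L., Oliveira, R.I., 2026. Debiasing the lasso under weaker tail assumptions. arXiv:2608.04800.

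Zhang, C.-H., Zhang, S.S., 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. J. R. Stat. Soc. Ser. B 76, 217–242.

Zhang, Y., Yang, S., Wu, Y., Wang, L., 2024. Robust inference for high-dimensional linear models with heavy-tailed errors via partial Gini covariance. arXiv:2411.12578.

Zhao, T., Kolar, M., Liu, H., 2014. A general framework for robust testing and confidence regions in high-dimensional quantile regression. arXiv:1412.8724.
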